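# Divide-and-Conquer Cox Regression Reproduces the Full-Sample Fit If and Only If $Kp=o(n_0)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a divide-and-conquer (DAC) Cox fit with $n_0$ subjects, $K$ subsets and $p$ covariates lies within Euclidean distance $o_p(n_0^{-1/2})$ of the full-sample fit. Wang and others (2018) proved this equivalence for fixed $p$ and $K=o(n_0^{1/2})$. We allow any $p=o(n_0/\log^2 n_0)$, without sparsity, and any subset size of at least two. The limit of their algorithm is equivalent to the full-sample estimator if and only if $Kp=o(n_0)$, and we find the leading term of the distance between the two. No algorithm that uses only the subset partial likelihoods can improve this condition in general. A fixed number $\mathcal I$ of iterations suffices when $Kp=o(n_0^{1-2^{-\mathcal I}})$, which is also sharp. With $s$ active covariates, selection followed by refitting reproduces the full-sample oracle estimator if and only if $Ks=o(n_0)$.

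*Key words:* Cox proportional hazards model; Diverging dimension; Divide-and-conquer; Oracle property; Random stratification.

## 1. Introduction

Registries, claims files and biobanks record time-to-event outcomes for millions of people, together with hundreds or thousands of candidate predictors. A Cox model for such data is often fitted by divide-and-conquer (DAC), with the $n_0$ subjects split into $K$ subsets of size $n$. The analyst needs to know how large $K$ can be, and how many passes through the data are required, for the result to be interchangeable with the full-sample fit.

For a loss that is a sum over subjects, the subset losses average to the full loss, so iteration can recover the full-sample estimator (Huang and Huo, 2015; Fan and others, 2019). The partial likelihood (PL) is not such a sum, because splitting the data also splits the risk sets. Wang and others (2018) proposed the algorithm $\mathrm{DAC}_{\rm lin}$, which takes Newton steps on the averaged log PL and then applies the least square approximation of Wang and Leng (2007). They proved equivalence with the full-sample estimator, and the oracle property, for fixed $p$ and $K=o(n_0^{1/2})$.

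The closest later work is Bayle and others (2023). For an $s$-sparse model, they attain the full-sample LASSO rate when $n\gtrsim s^2\log(pK)$. They also obtain efficient inference for a contrast when $n\gg s^2\log^2p$, under a sparsity condition on the inverse information. They allow $p>n_0$, but do not establish equivalence of the coefficient vectors. For fixed $p$ and fixed batch size, Zeng and others (2024) study the information in a subset PL and its growth with the batch size; related calculations for sampled risk sets go back to Goldstein and Langholz (1992). For undivided data with diverging $p$, the inference theory of Xia and others (2021) requires $p\ll n_0^{1/2}$.

In this paper, we give a necessary and sufficient condition for equivalence, namely $Kp=o(n_0)$, which is valid for $p$ almost as large as $n_0$. Expanding the two estimators separately leaves remainder bounds of order at least $p/n_0$, which are too large once $p\gtrsim n_0^{1/2}$. We instead use the fact that the full-sample estimator does not depend on the partition. Given the data, it is a fixed point at which the two scores can be compared using only the randomness of the partition.

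Section 2 states the results, and Section 3 discusses their scope. The proofs are in the Appendix.

## 2. Methods

### 2.1 Notation and Settings

We observe $n_0$ independent and identically distributed subjects. Subject $i$ has follow-up time $X_i\le\tau$, event indicator $\Delta_i$ and a left-continuous, adapted covariate process $Z_i(\cdot)\in\mathbb R^p$. Put
$$N_i(t)=\Delta_iI(X_i\le t),\qquad Y_i(t)=I(X_i\ge t),\qquad w_i(t)=Y_i(t)e^{\beta_0^\top Z_i(t)}.$$
We assume the Cox model with independent censoring and a continuous cumulative baseline hazard $\Lambda_0$. Thus the $M_i=N_i-\int w_i\,d\Lambda_0$ are orthogonal martingales, and event times are almost surely distinct.

The index set $\Omega_{\rm full}=\{1,\dots,n_0\}$ is partitioned uniformly at random, independently of the data, into $K\ge2$ subsets $\Omega_k$ of size $n=n_0/K\ge2$. For an index set $\Omega$, let
$$\widehat\ell_\Omega(\beta)=\frac1{|\Omega|}\sum_{i\in\Omega}\Delta_i\Big[\beta^\top Z_i(X_i)-\log\sum_{j\in\Omega}Y_j(X_i)e^{\beta^\top Z_j(X_i)}\Big],$$
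with gradient $\widehat U_\Omega$ and negative Hessian $\widehat{\mathbb A}_\Omega$. The subscript DAC on these three quantities denotes their average over $\Omega_1,\dots,\Omega_K$. Define
$$\mu(t)=\frac{E\{w_1(t)Z_1(t)\}}{E\,w_1(t)},\qquad \mathbb A=\int_0^\tau E\{w_1(Z_1-\mu)^{\otimes2}\}\,d\Lambda_0,$$
and let $\mathbb A_n=E\,\widehat{\mathbb A}_\Omega(\beta_0)$ for $|\Omega|=n$.

Limits are taken as $n_0\to\infty$, and $p$, $K$ and the distribution may depend on $n_0$. We write $\|\cdot\|$ for the Euclidean or operator norm, $G_i(v)=\sup_{t\le X_i}|v^\top Z_i(t)|$, and $L=\min(p,\log n_0)$. Throughout, we assume the following for a constant $B$.

- **(C1)** The coordinates of $Z_i(t)$, the predictor $\beta_0^\top Z_i(t)$ and $\Lambda_0(\tau)$ are bounded by $B$ in absolute value, and $P(X_i=\tau)\ge1/B$.
- **(C2)** $E\exp\{G_i(a)^2/B^2\}\le2$ for every unit vector $a$.
- **(C3)** The smallest eigenvalue of $\mathbb A$ is at least $1/B$.
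- **(C4)** $p=o(n_0/\log^2n_0)$.

For fixed $p$, (C2) follows from (C1) after enlarging $B$, and (C4) is automatic. What remains are the usual conditions of Andersen and Gill (1982) for bounded covariates.

### 2.2 The $\mathrm{DAC}_{\rm lin}$ Algorithm and Its Limit

The algorithm has three steps.

*Step (i).* Let $\widetilde\beta^{[0]}$ maximize $\sum_{k\le K_0}\widehat\ell_{\Omega_k}$. This pilot fit uses $m_0=K_0n$ subjects.

*Step (ii).* For $\iota=1,\dots,\mathcal I$, set
$$\widetilde\beta^{[\iota]}=\widetilde\beta^{[\iota-1]}+\widehat{\mathbb A}_{\rm DAC}(\widetilde\beta^{[\iota-1]})^{-1}\widehat U_{\rm DAC}(\widetilde\beta^{[\iota-1]}),$$
and let $\widetilde\beta_{\rm DAC}=\widetilde\beta^{[\mathcal I]}$.

*Step (iii).* For fixed $\gamma>0$, let $\widehat\beta_{\rm DAC}$ minimize
$$\tfrac12(\beta-\widetilde\beta_{\rm DAC})^\top\widehat{\mathbb A}_{\rm DAC}(\widetilde\beta_{\rm DAC})(\beta-\widetilde\beta_{\rm DAC})+\lambda\sum_{l=1}^p\frac{|\beta_l|}{|\widetilde\beta_{{\rm DAC},l}|^\gamma}.$$

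The choice $K_0=1$ is exactly the algorithm of Wang and others (2018). A larger $K_0$ provides a starting value when one subset is too small.

Step (ii) is Newton's method for the stratified estimator $\widetilde\beta_{\rm str}=\arg\max\widehat\ell_{\rm DAC}$. Our main result compares it with $\widetilde\beta_{\rm full}=\arg\max\widehat\ell_{\Omega_{\rm full}}$. Put
$$\sigma=\frac{\sqrt{Kp}}{n_0},\qquad \Gamma_n=n(\mathbb A_n^{-1}-\mathbb A^{-1}).$$
By Lemma 1, the eigenvalues of $\Gamma_n$ are bounded away from zero and infinity, uniformly in $n\ge2$.

**Theorem 1.** *Both estimators exist uniquely with probability tending to one, and the following hold.*

*(a) $\|\widetilde\beta_{\rm str}-\widetilde\beta_{\rm full}\|=O_p(\sigma)$.*

*(b) Let $K\to\infty$. If $p$ is fixed, then $n_0(K\Gamma_n)^{-1/2}(\widetilde\beta_{\rm str}-\widetilde\beta_{\rm full})\to\mathcal N(0,I_p)$ in distribution. If $p\to\infty$, then*
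$$\frac{n_0^2\,\|\widetilde\beta_{\rm str}-\widetilde\beta_{\rm full}\|^2}{K\operatorname{tr}\Gamma_n}\to1\quad\text{in probability.}$$

*(c) $n_0^{1/2}\|\widetilde\beta_{\rm str}-\widetilde\beta_{\rm full}\|=o_p(1)$ if and only if $Kp=o(n_0)$.*

The necessity in (c) holds for every sequence of models satisfying (C1)–(C4).

### 2.3 The Number of Iterations

**Theorem 2.** *(a) Suppose $pL=o(m_0)$. There is a random variable $R=O_p\{(pL/m_0)^{1/2}\}$ such that, with probability tending to one,*
$$\|\widetilde\beta^{[\iota]}-\widetilde\beta_{\rm str}\|\le R^{2^\iota}\qquad(0\le\iota\le n_0).$$
*In particular, Theorem 1(a)–(c) holds for $\widetilde\beta_{\rm DAC}$ if $\log_2\log n_0\le\mathcal I\le n_0$.*

*(b) Let $K_0=1$ and fix $\mathcal I\ge1$. If*
$$Kp=o\big(n_0^{\,1-2^{-\mathcal I}}\big),\tag{2.1}$$
*then*
$$\|\widetilde\beta_{\rm DAC}-\widetilde\beta_{\rm full}\|=O_p\big\{\sigma+(p/n)^{2^{\mathcal I-1}}\big\}=o_p(n_0^{-1/2}).$$

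For $\mathcal I=1$ and fixed $p$, (2.1) is the condition of Wang and others (2018). Their simulations have $n_0=10^6$ and $5000\le Kp\le20000$, a range between $n_0^{1/2}$ and $n_0^{3/4}$. This is consistent with their finding that a second iteration helps and a third does not. As a further example, five iterations suffice when $p=n_0^{0.9}$ and $K=n_0^{0.05}$.

### 2.4 Lower Bounds

Consider the following model, which satisfies (C1)–(C3) in every dimension. Let $\beta_0=0$ and $\Lambda_0(t)=t$, with censoring only at $\tau=1$, and let
$$Z_i=b_i\,(1,\varepsilon_{i2},\dots,\varepsilon_{ip})^\top.\tag{2.2}$$
Here $b_i$ is Bernoulli$(1/3)$ and the $\varepsilon_{il}$ are symmetric random signs, all independent.

**Theorem 3.** *In this model, the following hold.*

*(a) Let $\bar\beta$ be any measurable function of the $K$ functions $\widehat\ell_{\Omega_k}(\cdot)$ and of independent random numbers. If $K\to\infty$, then for an absolute constant $c>0$,*
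$$\liminf P(\|\bar\beta-\widetilde\beta_{\rm full}\|\ge c\sigma)\ge c.$$
*Hence $n_0^{1/2}\|\bar\beta-\widetilde\beta_{\rm full}\|=o_p(1)$ requires $Kp=o(n_0)$.*

*(b) If $K_0=1$, $\mathcal I$ is fixed and $pL=o(n)$, then $n_0^{1/2}\|\widetilde\beta_{\rm DAC}-\widetilde\beta_{\rm full}\|=o_p(1)$ if and only if (2.1) holds.*

Part (a) places no limit on computation or on the number of rounds. It covers averages of subset PL estimators and the gradient-based iterations of Bayle and others (2023).

### 2.5 Tuning and the Oracle Property

Let $\mathcal A$ be the support of $\beta_0$, with $s=|\mathcal A|\ge1$, and let $\beta_{\min}=\min_{l\in\mathcal A}|\beta_{0l}|$. A superscript $\mathcal A$ denotes the corresponding subvector or principal submatrix. The oracle estimator $\widetilde\beta_{\rm or}$ maximizes the full-sample PL over vectors supported on $\mathcal A$. Let $\widehat{\mathcal A}$ be the support of $\widehat\beta_{\rm DAC}$, and let $\widehat\beta_{\rm refit}$ maximize $\widehat\ell_{\rm DAC}$ over vectors supported on $\widehat{\mathcal A}$.

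**Theorem 4.** *Run steps (i) and (ii) as in Theorem 2(a), with $\log_2\log n_0\le\mathcal I\le n_0$, or as in Theorem 2(b). Put $\rho=\{\log(2p)/n_0\}^{1/2}+pL^{1/2}/n_0$, and suppose that*
$$\lambda(sn_0)^{1/2}\beta_{\min}^{-\gamma}\to0,\qquad \lambda\rho^{-(1+\gamma)}\to\infty.\tag{2.3}$$
*Then $P(\widehat{\mathcal A}=\mathcal A)\to1$. The following hold for $\widehat\beta=\widehat\beta_{\rm refit}$, and also for $\widehat\beta=\widehat\beta_{\rm DAC}$ if $p^2\log n_0=o(n_0)$.*

*(a) $n_0^{1/2}\|\widehat\beta-\widetilde\beta_{\rm or}\|=o_p(1)$ if and only if $Ks=o(n_0)$.*

*(b) If $K=o(n_0)$ and $s^2\log n_0=o(n_0)$, then for any deterministic unit vectors $a\in\mathbb R^s$,*
$$\frac{n_0^{1/2}a^\top(\widehat\beta^{\mathcal A}-\beta_0^{\mathcal A})}{\{a^\top(\mathbb A^{\mathcal A})^{-1}a\}^{1/2}}\to\mathcal N(0,1)\quad\text{in distribution.}$$
*Here $\mathbb A$ may be replaced by $\widehat{\mathbb A}_{\rm DAC}(\widetilde\beta_{\rm DAC})$.*

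For a fixed model, (2.3) reduces to the usual conditions $n_0^{1/2}\lambda\to0$ and $n_0^{(1+\gamma)/2}\lambda\to\infty$. In (b), the subset size may diverge arbitrarily slowly and may be smaller than $s$.

## 3. Discussions

The condition $Kp=o(n_0)$ says that each subset has many more subjects than covariates. It is what is needed to reproduce the whole coefficient vector. Efficient inference on one contrast needs less, as Theorem 4(b) shows.

Theorem 3(a) does not apply to methods that share information about event times across subsets. Examples are the sieve method of Hu and others (2024) and the grouped risk sets of Iashchinskaia and Gladin (2026). The theorem shows that some information beyond the subset PLs is necessary past the threshold.

Our results assume a correctly specified model and a random partition. They do not cover $p\gtrsim n_0/\log^2n_0$ or the selection of $\lambda$ by BIC. Theorem 4 needs a minimum signal strength, which the debiased inference of Bayle and others (2023) does not.

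## 4. Appendix

Constants $c,C>0$ depend only on $B$, and on $\mathcal I$ when it is fixed. "With high probability" means with probability tending to one. The letter $a$ denotes a real unit vector. Estimators are set to zero when undefined. We condition on the partition except where $E_\pi$ appears. Put
$$\|v\|_Z=\max_{i\le n_0}G_i(v),\qquad\text{so that}\qquad\|v\|_Z\le B\sqrt p\,\|v\|.$$

We use standard facts on sub-Gaussian variables, Bernstein's inequality and nets (Vershynin, 2018). For $J=\sum_i\int h_i\,dM_i$ with predictable $h_i$, and $\langle J\rangle=\int\sum_ih_i^2w_i\,d\Lambda_0$, we also use
$$EJ^4\le CE\langle J\rangle^2+CE\int\sum_ih_i^4w_i\,d\Lambda_0,\tag{4.1}$$
$$P(|J|\ge y,\ \langle J\rangle\le v)\le2e^{-y^2/(2v+2by)}\quad\text{if all }|h_i|\le b.\tag{4.2}$$
The first follows from the Burkholder–Davis–Gundy inequality. The second is the martingale Bernstein inequality (van de Geer, 1995).

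### 4.1 The information in a subset

For a set $\Omega$ of size $n$, let $S(t)=\sum_{i\in\Omega}w_i(t)$. Let $\bar Z(t)$ and $V(t)$ be the mean and covariance of the $Z_i(t)$ under the weights $w_i/S$, with $\bar Z=\mu$ and $V=0$ if $S=0$. With $\xi=S^{1/2}a^\top(\bar Z-\mu)$,
$$S\,a^\top Va=\sum_{i\in\Omega}w_i\{a^\top(Z_i-\mu)\}^2-\xi^2.\tag{4.3}$$
Define
$$u_\Omega=n\widehat U_\Omega(\beta_0)=\sum_{i\in\Omega}\int(Z_i-\bar Z)\,dM_i,\qquad\psi_\Omega=\sum_{i\in\Omega}\int(Z_i-\mu)\,dM_i,$$
and $\zeta_\Omega=\mathbb A_n^{-1}u_\Omega-\mathbb A^{-1}\psi_\Omega$. The covariance formula below is of the type in Hausman (1978).

**Lemma 1.** *For every $n\ge2$, the eigenvalues of $\mathbb A$, $\mathbb A_n$, $n(\mathbb A-\mathbb A_n)$ and $\Gamma_n$ lie in $[c,C]$. The vectors $u_\Omega$, $u_\Omega-\psi_\Omega$ and $\zeta_\Omega$ are centered, with covariances $n\mathbb A_n$, $n(\mathbb A-\mathbb A_n)$ and $\Gamma_n$. Also $E(a^\top\zeta_\Omega)^4\le C$.*

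*Proof.* Conditions (C1) and (C2) give $\|\mu(t)\|\le C$ and $\|\mathbb A\|\le C$. Fix $t$ and condition on the $Y_i(t)$, with $r\ge1$ subjects at risk. Their terms $w_ia^\top(Z_i-\mu)$ are independent, centered and uniformly sub-Gaussian, and $cr\le S\le Cr$. Hence $\xi(t)$ is uniformly sub-Gaussian. Since $P(r\ge1)\ge P\{Y_1(t)=1\}$, we also get
$$E\xi^2\ge cE[w_1\{a^\top(Z_1-\mu)\}^2].$$

Now $n\mathbb A_n=E\int SV\,d\Lambda_0$. So (4.3) gives $n\,a^\top(\mathbb A-\mathbb A_n)a=\int E\xi^2d\Lambda_0\in[c,C]$. Next,
$$SV=(2S)^{-1}\sum_{i,j}w_iw_j(Z_i-Z_j)^{\otimes2}.$$
Using $S\le Cn$ and taking expectations gives $n\mathbb A_n\succeq c(n-1)\mathbb A$. The claim for $\Gamma_n$ follows from
$$\mathbb A_n^{-1}-\mathbb A^{-1}=\mathbb A^{-1}(F+F\mathbb A_n^{-1}F)\mathbb A^{-1},\qquad F=\mathbb A-\mathbb A_n.$$

The martingale isometry gives $\operatorname{cov}(\psi_\Omega)=n\mathbb A$ and $\operatorname{cov}(u_\Omega)=\operatorname{cov}(u_\Omega,\psi_\Omega)=n\mathbb A_n$. These yield the stated covariances.

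Finally, $\zeta_\Omega=\mathbb A_n^{-1}(u_\Omega-\psi_\Omega)+n^{-1}\Gamma_n\psi_\Omega$. For $a^\top(u_\Omega-\psi_\Omega)$, the two integrands in (4.1) are $\xi^2$ and $\xi^4/S\le C\xi^4$, so its fourth moment is bounded. The same inequality gives $E(a^\top\psi_\Omega)^4\le Cn^2$. ∎

### 4.2 Bounds on derivatives

**Lemma 2.** *For a sufficiently large constant $C_0$ and $b=C_0L$, the following hold with high probability, simultaneously for all $a$:*
$$\sum_jG_j(a)^2\le Cn_0,\qquad\sum_j\{G_j(a)^2-b\}_+\le Cp,\qquad\sum_jG_j(a)^4\le Cn_0+p\|a\|_Z^4.$$

*Proof.* We use a standard union bound over sets of subjects. For fixed $a$ and a set $\mathcal J$ of size $r$, (C2) gives $P\{\sum_{\mathcal J}G_j(a)^2>B^2x\}\le2^re^{-x}$. Take $x=2p+4r\log(en_0/r)$, and sum over all $\mathcal J$ and a $1/2$-net of size at most $5^p$. The total probability is at most $\sum_{r=1}^{n_0}(en_0/r)^{-2r}\to0$.

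Since $\{\sum_{\mathcal J}G_j(\cdot)^2\}^{1/2}$ is a seminorm, with high probability
$$\sum_{j\in\mathcal J}G_j(a)^2\le C\{p+r\log(en_0/r)\}\quad\text{for all }a\text{ and }\mathcal J.$$
The first claim is the case $r=n_0$. For the second, take $\mathcal J=\{j:G_j(a)^2>b\}$, which is empty if $L=p$. For the third, the $r$th largest $G_j(a)^2$ is at most $C\log(en_0/r)$ when $r>p$, and $\sum_r\log^2(en_0/r)\le Cn_0$. ∎

We now treat the pilot, stratified and full-sample fits together. Consider disjoint sets of a common size $\nu\ge2$ and total size $m$, where $pL=o(m)$. Let $\ell$ be the average of their $\widehat\ell_\Omega$, and put $U=\nabla\ell$ and $H=-\nabla^2\ell$. A superscript $(i)$ means that subject $i$ is deleted, with the normalization $1/m$ unchanged. Set
$$\epsilon=(pL/m)^{1/2},\qquad\eta=\sqrt p\,\log(em)/m.$$
For either possible value of $L$, we have $\sqrt p\,\eta\le C\epsilon$.

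Within one set, different events have different risk-set sizes $r$. Therefore
$$\sum_{\text{events in the set}}r^{-1}\le\log(em).\tag{4.4}$$

**Lemma 3.** $\|H(\beta_0)-\mathbb A_\nu\|=O_p(\epsilon)$.

*Proof.* Fix $a$, and write $v_\Omega=a^\top V_\Omega a$ and $M_\Omega=\sum_{i\in\Omega}M_i$. Then
$$m\,a^\top H(\beta_0)a=Q+\sum_\Omega\int(v_\Omega\wedge b)\,dM_\Omega+\sum_\Omega\int(v_\Omega-b)_+\,dM_\Omega,$$
where $Q=\int\sum_\Omega v_\Omega S_\Omega\,d\Lambda_0$ has mean $m\,a^\top\mathbb A_\nu a$.

By (4.3), the integrand of $Q$ is a difference of two sums. Each sum has at most $m$ independent, uniformly sub-exponential terms. Bernstein's and Minkowski's inequalities give $\|Q-EQ\|_{L^q}\le C(\sqrt{qm}+q)$.

Take $q=xp$ with $x\ge3$ fixed. For large $n_0$, outside an event of probability $e^{-q}$, we have $|Q-EQ|\le C\sqrt{qm}$ and $Q\le Cm$. The second term has predictable variation at most $bQ$. By (4.2), its absolute value is at most $C(\sqrt{qbm}+qb)$ outside a further event of probability $2e^{-q}$.

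For the third term, Jensen's inequality gives
$$(v_\Omega-b)_+\le\sum_{j\in\Omega}(w_j/S_\Omega)\{G_j(a)^2-b\}_+.$$
By Lemma 2 and (4.4), the third term is at most $Cp\log(em)\le Cm\epsilon$ in absolute value, for all $a$. A union bound over a $1/4$-net of size at most $9^p$ costs at most $27e^{-x}$, which proves the lemma. ∎

Let $\mathcal B=\{\beta:\|\beta-\beta_0\|_Z\le c_0\}$ for a small constant $c_0\le1$. Comparing Cox Hessians through the linear predictors, as we do next, follows Huang and others (2013).

**Lemma 4.** *With high probability, for all $\beta\in\mathcal B$, all $i$ and all vectors $v_j$,*
$$|\nabla^q\ell(\beta)[v_1,\dots,v_q]|\le C\|v_1\|\|v_2\|\prod_{j\ge3}\|v_j\|_Z\qquad(q=3,4),\tag{4.5}$$
$$|\nabla^q(\ell-\ell^{(i)})(\beta)[v_1,\dots,v_q]|\le C\eta\|v_1\|\prod_{j\ge2}\|v_j\|_Z\qquad(q=1,2,3).\tag{4.6}$$
*Consequently, uniformly in $\beta\in\mathcal B$ and $i$,*
$$\|H(\beta)-\mathbb A_\nu\|+\|H^{(i)}(\beta)-\mathbb A_\nu\|\le O_p(\epsilon)+C\|\beta-\beta_0\|_Z.\tag{4.7}$$

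*Proof.* For $q\ge2$, each event contributes to $-m\nabla^q\ell$ the joint cumulant of the $v_j^\top Z$ under the risk-set weights at $\beta$. This cumulant is bounded by $C\prod_{j\ge3}\|v_j\|_Z$ times the standard deviations of $v_1^\top Z$ and $v_2^\top Z$. The weights, and hence the variances, are at most $e^2$ times their values at $\beta_0$. Cauchy–Schwarz and $\|H(\beta_0)\|\le C$ give (4.5).

Deleting subject $i$ removes its own event term, whose $q$th derivative is bounded by $C\prod_j\|v_j\|_Z$. At any other event in its set, deletion changes the weights by at most $C/r$ in total variation. It therefore changes the cumulant by at most $Cr^{-1}\prod_j\|v_j\|_Z$. Now (4.4) and $\|v_1\|_Z\le B\sqrt p\|v_1\|$ give (4.6).

Combining these two bounds with Lemma 3 gives (4.7). ∎

We choose $c_0$ so that, with high probability, $\|I-\mathbb A_\nu^{-1}H\|\le1/2$ on $\mathcal B$, and likewise for every $H^{(i)}$.

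### 4.3 Control of the linear predictors

The following leave-one-out device is adapted from El Karoui and others (2013) and, for iterates, Ma and others (2020). Let $v_t$, $0\le t\le n_0$, be random vectors, and let $v_t^{(i)}$ be independent of subject $i$. With high probability, for all $t$ and $i$,
$$\|v_t\|_Z+\|v_t^{(i)}\|_Z\le C\Big(\sqrt L\,\|v_t\|+\sqrt p\,\max_j\|v_t-v_t^{(j)}\|\Big).\tag{4.8}$$
To see this, note that $G_i(v_t^{(i)})\le2B\sqrt L\,\|v_t^{(i)}\|$ always holds if $L=p$. If $L=\log n_0$, it fails with probability at most $2n_0^{-4}$, by (C2). A union bound and the triangle inequality give (4.8).

**Lemma 5.** *With high probability, $\ell$ and all the $\ell^{(i)}$ have unique maximizers $\theta$ and $\theta^{(i)}$, and $\max_i\|\theta-\theta^{(i)}\|\le C\eta$. Moreover,*
$$\|\theta-\beta_0\|=O_p(\sqrt{p/m}),\qquad\|\theta-\beta_0\|_Z=O_p(\epsilon),$$
$$\|\theta-\beta_0-\mathbb A_\nu^{-1}U(\beta_0)\|=O_p(\epsilon\sqrt{p/m}).$$

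*Proof.* Let $\Phi(\beta)=\beta+\mathbb A_\nu^{-1}U(\beta)$, $\theta_0=\beta_0$ and $\theta_{t+1}=\Phi(\theta_t)$. Define $\Phi^{(i)}$ and $\theta_t^{(i)}$ in the same way. With high probability, all these maps are $1/2$-Lipschitz on the convex set $\mathcal B$. By Lemma 1, $z=\|\theta_1-\theta_0\|=O_p(\sqrt{p/m})$.

Suppose that all iterates up to index $t$ lie in $\mathcal B$. Then, for $j\le t$, we have $\|\theta_{j+1}-\theta_j\|\le2^{-j}z$ and, by (4.6),
$$\|\theta_{j+1}-\theta_{j+1}^{(i)}\|\le\tfrac12\|\theta_j-\theta_j^{(i)}\|+C\eta.$$
Thus $\|\theta_{t+1}-\beta_0\|\le2z$ and $\|\theta_{t+1}-\theta^{(i)}_{t+1}\|\le2C\eta$. If $t<n_0$, (4.8) gives
$$\|\theta_{t+1}-\beta_0\|_Z+\|\theta_{t+1}^{(i)}-\beta_0\|_Z\le C(\sqrt L\,z+\sqrt p\,\eta)=O_p(\epsilon).$$
The same bound holds for $t\ge n_0$, because $\|\theta_{t+1}-\theta_{n_0}\|_Z\le B\sqrt p\,2^{1-n_0}z$.

This bound does not depend on $t$. By induction, with high probability all iterates stay in $\mathcal B$ and converge to zeros of the respective scores. These zeros are the unique maximizers, by concavity and (4.7). Finally, (4.7) gives
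$$\|\theta-\theta_1\|=\|\Phi(\theta)-\Phi(\beta_0)\|=O_p(\epsilon)\|\theta-\beta_0\|.\qquad∎$$

### 4.4 The random partition

Let $D(\beta)=\widehat U_{\rm DAC}(\beta)-\widehat U_{\Omega_{\rm full}}(\beta)$, and let $E_\pi$ denote expectation over the partition given the data. Let $\mathcal E$ be the event that the first bound of Lemma 2 holds and that at least $n_0/(2B)$ subjects have $X_i=\tau$. Then $P(\mathcal E)\to1$.

The next lemma allows complex $\beta$, so that Cauchy's formula can be used to bound increments of $D$.

**Lemma 6.** *On $\mathcal E$, for every $\beta\in\mathbb C^p$ with $\|\beta-\beta_0\|_Z\le1$,*
$$E_\pi\|D(\beta)\|^2\le C(\sigma^2+n^{-2}).$$

*Proof.* Write $P$ for the average over all subjects and $P_\Omega$ for the average over $\Omega$. For a subject at risk, $e^{\beta^\top Z_j(t)}$ has modulus at most $C$ and real part at least $c$, because $1<\pi/2$. Define
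$$\omega_{ij}=\frac{Y_j(X_i)e^{\beta^\top Z_j(X_i)}}{n_0^{-1}\sum_lY_l(X_i)e^{\beta^\top Z_l(X_i)}},\qquad g_{ij}=\Delta_i\omega_{ij}\Big\{Z_j(X_i)-n_0^{-1}\sum_l\omega_{il}Z_l(X_i)\Big\}.$$
Then $P\omega_{i\cdot}=1$ and $Pg_{i\cdot}=0$. On $\mathcal E$, the $\omega_{ij}$ and the coordinates of $g_{ij}$ are bounded, and $|a^\top g_{ij}|\le C\{1+G_j(a)\}$.

*Decomposition.* For $i\in\Omega$, put $x_i=1-P_\Omega\omega_{i\cdot}$ and $y_i=P_\Omega g_{i\cdot}$. Subject $i$ belongs to its own risk set, so $|1-x_i|\ge c/n$. At the event of subject $i$, the subset risk-set mean minus the full risk-set mean equals
$$\frac{y_i}{1-x_i}=y_i+\chi_iy_i,\qquad\chi_i=x_i+x_i^2+\frac{x_i^3}{1-x_i}.$$
Let $\bar g_j=n_0^{-1}\sum_ig_{ij}$ and $h_{ij}=g_{ij}-\bar g_j$. All row and column sums of $h$ vanish. Since $\sum_kP_{\Omega_k}\bar g=KP\bar g=0$,
$$-D(\beta)=\frac1K\sum_k\phi(\Omega_k),\qquad\phi(\Omega)=\frac1{n^2}\sum_{i,j\in\Omega}h_{ij}+\frac1n\sum_{i\in\Omega}\chi_iy_i.$$
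For a uniformly random set $\Omega$ of size $n$, we claim that
$$|E_\pi a^\top\phi(\Omega)|\le C/n,\qquad E_\pi|\phi_l(\Omega)|^2\le C/n^2\quad(l=1,\dots,p).\tag{4.9}$$

*The first part of $\phi$.* Its mean is
$$n^{-2}\Big\{\frac n{n_0}-\frac{n(n-1)}{n_0(n_0-1)}\Big\}\sum_{i=1}^{n_0}h_{ii}.$$
This satisfies the first bound, because $|a^\top h_{ii}|\le C\{1+G_i(a)\}$.

For the second bound, fix a coordinate and view $\Omega$ as $n$ successive draws without replacement. The diagonal terms sum to $O(n)$. In the squared modulus of the off-diagonal sum, there are $O(n^d)$ products involving $d$ distinct draws, for $d=2,3,4$. If a draw occurs only once in a product, average over it given the others. The zero row or column sum leaves $O(n_0^{-1})$ times at most three bounded products. This can be done once when $d=3$. It can be done twice when $d=4$, since each resulting product again has a draw that occurs only once. Each product thus has expectation $O(n_0^{2-d})$, and the total is $O(n^2)$.

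*The second part of $\phi$.* Condition on $i\in\Omega$. If $Pf=0$, then $P_\Omega f$ has conditional mean $f_i(n_0-n)/\{n(n_0-1)\}$. Its deviation from this mean is $n^{-1}$ times a centered sum of $n-1$ draws without replacement. Expectations of convex functions of such a sum are at most those under sampling with replacement (Hoeffding, 1963, Theorem 4). Applying this to real and imaginary parts gives the conditional bounds
$$\|x_i\|_{L^{12}}+\|y_{il}\|_{L^4}\le Cn^{-1/2},\qquad\|a^\top y_i\|_{L^2}\le Cn^{-1/2}\{1+G_i(a)\}.$$
Since $|\chi_i|\le|x_i|+|x_i|^2+Cn|x_i|^3$, we also have $\|\chi_i\|_{L^4}\le Cn^{-1/2}$. The Jensen and Cauchy–Schwarz inequalities, followed by averaging over $i$, complete the proof of (4.9).

*Combining the subsets.* The pair $(\Omega_1,\Omega_2)$ is a uniform edge of the Kneser graph, which joins disjoint $n$-subsets of an $n_0$-set. Its adjacency eigenvalues are $(-1)^j\binom{n_0-n-j}{n-j}$ for $0\le j\le n$, with $j=0$ corresponding to the constants (Lovász, 1979). After division by the degree, those with $j\ge1$ have modulus at most $n/(n_0-n)=1/(K-1)$. Hence
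$$\operatorname{var}_\pi\Big\{K^{-1}\sum_k\phi_l(\Omega_k)\Big\}\le\frac2K\operatorname{var}_\pi\phi_l(\Omega_1).$$
By (4.9), $E_\pi\|D(\beta)\|^2\le Cn^{-2}+Cp/(Kn^2)$, and $p/(Kn^2)=\sigma^2$. ∎

### 4.5 Proof of Theorem 1

From now on, $\epsilon$ and $\eta$ refer to $m=n_0$, and remainders are measured in norm. Existence and uniqueness follow from Lemma 5. Put
$$W=\mathbb A_n^{-1}\widehat U_{\rm DAC}(\beta_0)-\mathbb A_{n_0}^{-1}\widehat U_{\Omega_{\rm full}}(\beta_0)=n_0^{-1}\Big(\sum_k\zeta_{\Omega_k}-\zeta_{\Omega_{\rm full}}\Big).$$
We bound $\mathcal R=\|\widetilde\beta_{\rm str}-\widetilde\beta_{\rm full}-W\|$ in two ways. First, Lemma 5 applied to each estimator gives
$$\mathcal R=O_p(\epsilon\sqrt{p/n_0})=O_p(\sigma\epsilon\sqrt n).\tag{4.10}$$

For the second bound, let $\delta=\widetilde\beta_{\rm full}-\beta_0$ and $\varrho=1/\max(\|\delta\|_Z,\epsilon)$. Neither depends on the partition, and $1/\varrho=O_p(\epsilon)$ by Lemma 5. The function $f(z)=D(\beta_0+z\delta)$ is holomorphic on a neighborhood of the disc $|z|\le\varrho$. When $\varrho\ge2$,
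$$f(1)-f(0)=\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}\frac{f(z)}{z(z-1)}\,dz.$$
On $\mathcal E\cap\{\varrho\ge2\}$, Lemma 6 and Minkowski's inequality give
$$\{E_\pi\|f(1)-f(0)\|^2\}^{1/2}\le C(\sigma+n^{-1})/\varrho.$$
Therefore
$$D(\widetilde\beta_{\rm full})=D(\beta_0)+O_p(\epsilon\sigma+\epsilon/n).$$
Also, by Lemma 1,
$$D(\beta_0)=n_0^{-1}\Big\{\sum_k(u_{\Omega_k}-\psi_{\Omega_k})-(u_{\Omega_{\rm full}}-\psi_{\Omega_{\rm full}})\Big\}=O_p(\sigma).$$

The two score equations give $D(\widetilde\beta_{\rm full})=\bar H(\widetilde\beta_{\rm str}-\widetilde\beta_{\rm full})$, where $\bar H$ is the average of $\widehat{\mathbb A}_{\rm DAC}$ over the segment between the estimators. By (4.7) and Lemma 5, $\bar H=\mathbb A_n+O_p(\epsilon)$. Moreover,
$$W-\mathbb A_n^{-1}D(\beta_0)=(\mathbb A_n^{-1}-\mathbb A_{n_0}^{-1})\widehat U_{\Omega_{\rm full}}(\beta_0)=O_p(\epsilon/n).$$
Since $\epsilon/n=\sigma\sqrt{L/n}$, we obtain
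$$\mathcal R=O_p\{\sigma(\epsilon+\sqrt{L/n})\}.\tag{4.11}$$

By (C4), $\min(\epsilon\sqrt n,\sqrt{L/n})\le(pL^2/n_0)^{1/4}\to0$. Thus (4.10) and (4.11) together give $\mathcal R=o_p(\sigma)$, whatever the subset size. As $\zeta_{\Omega_{\rm full}}=O_p(\sqrt p)$,
$$\widetilde\beta_{\rm str}-\widetilde\beta_{\rm full}=n_0^{-1}\sum_{k=1}^K\zeta_{\Omega_k}+o_p(\sigma)+O_p(\sigma K^{-1/2}).\tag{4.12}$$

The $\zeta_{\Omega_k}$ are independent and identically distributed, so Lemma 1 gives (a). For fixed $p$, Lyapunov's theorem gives the normal limit in (b). In general, $\|\sum_k\zeta_{\Omega_k}\|^2$ has mean $K\operatorname{tr}\Gamma_n\asymp Kp$ and variance at most
$$KE\|\zeta_{\Omega_1}\|^4+2K^2\operatorname{tr}(\Gamma_n^2)\le C(Kp^2+K^2p).$$
Chebyshev's inequality gives the rest of (b).

Sufficiency in (c) follows from (a). If $Kp/n_0$ is bounded away from zero along a subsequence, then $K\to\infty$ along it, by (C4). On a further subsequence, $p$ is constant or diverges, and (b) excludes equivalence. ∎

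### 4.6 Proof of Theorem 2

Take $\ell=\widehat\ell_{\rm DAC}$ and $T=-\nabla^3\ell$. Let $\delta_t=\widetilde\beta^{[t]}-\widetilde\beta_{\rm str}$. Let $\delta_t^{(i)}$ be the same quantity with subject $i$ deleted throughout, including from the pilot. Put
$$d_t=\max_i\|\delta_t-\delta_t^{(i)}\|,\qquad x_t=\sqrt L\,\|\delta_t\|+\sqrt p\,d_t.$$
Lemma 5 gives $x_0=O_p\{(pL/m_0)^{1/2}\}$. By (4.8), with high probability $\|\delta_t\|_Z+\|\delta_t^{(i)}\|_Z\le Cx_t$ for all $t\le n_0$ and all $i$.

*(a)* Suppose that $t<n_0$ and that $x_t$ is below a small constant. Then the iterates of index $t$, with or without deletion, lie in $\mathcal B$. Taylor's formula for the Newton step is
$$H(\widetilde\beta^{[t]})\,\delta_{t+1}=\int_0^1y\,T(\widetilde\beta_{\rm str}+y\delta_t)[\,\cdot\,,\delta_t,\delta_t]\,dy.\tag{4.13}$$
By (4.5), $\|\delta_{t+1}\|\le Cx_t\|\delta_t\|$.

Now subtract from (4.13) its version with subject $i$ deleted. Corresponding evaluation points differ by at most $d_t+C\eta$. By (4.5) and (4.6):

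- the difference of the two Hessians, applied to $\delta_{t+1}$, has norm at most $C(d_t+\eta)x_{t+1}$;
- changing $T^{(i)}$ to $T$, and moving its evaluation point, contributes at most $C(d_t+\eta)x_t^2$;
- changing its arguments from $\delta_t^{(i)}$ to $\delta_t$ contributes at most $Cx_td_t$.

The inverse Hessians are bounded, so
$$d_{t+1}\le C(d_t+\eta)(x_{t+1}+x_t^2)+Cx_td_t.$$
Using $\sqrt p\,\eta\le C\epsilon$, we get $x_{t+1}\le Cx_t^2+C(x_t+\epsilon)x_{t+1}$. Absorbing the last term gives $x_{t+1}\le C_1x_t^2$ for a constant $C_1\ge1$.

Since $x_0=o_p(1)$, induction shows that, with high probability,
$$\|\delta_t\|\le x_t\le(C_1x_0)^{2^t}\qquad(t\le n_0).\tag{4.14}$$
Take $R=C_1x_0$. If $2^{\mathcal I}\ge\log n_0$, then with high probability $\|\delta_{\mathcal I}\|\le n_0^{-2}=o(\sigma)$.

*(b)* Condition (2.1) says that $p/n=o(n_0^{-2^{-\mathcal I}})$. Thus $pL=o(n)$, and $n$ exceeds a positive power of $n_0$. With high probability, every subset then has at least $cn$ subjects at risk at $\tau$. All risk-set weights on $\mathcal B$ are therefore at most $C/n$.

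Bound each third cumulant by the standard deviation of its first argument times the square root of the fourth central moment of $\delta_t^\top Z$. Cauchy–Schwarz and Lemma 2 give, on $\mathcal B$,
$$\|T[\,\cdot\,,\delta_t,\delta_t]\|\le C\Big\{n_0^{-1}\sum_jG_j(\delta_t)^4\Big\}^{1/2}\le C\|\delta_t\|^2+C\sqrt{p/n_0}\;x_t^2.$$
For fixed $t$, (4.14) shows that the last term is
$$O_p\big\{\sqrt{p/n_0}\,L^{2^t}(p/n)^{2^t}\big\}=o_p\{(p/n)^{2^t}\}.$$
Starting from $\|\delta_0\|=O_p(\sqrt{p/n})$, induction in (4.13) gives $\|\delta_{\mathcal I}\|=O_p\{(p/n)^{2^{\mathcal I-1}}\}$. This is $o_p(n_0^{-1/2})$ under (2.1), and Theorem 1(a) completes the proof. ∎

### 4.7 Proof of Theorem 3

In this model the covariates are independent of the outcomes. We have $\mu=EZ_1$ and $\mathbb A=(1-e^{-1})\Sigma$, where $\Sigma=\operatorname{cov}(Z_1)=\operatorname{diag}(2/9,1/3,\dots,1/3)$.

*(a)* Construct a second dataset by keeping all $Z_i$ and $\Delta_i$, and the order of the events within each subset. Redraw the event times from their conditional law, independently across subsets. The two datasets have the same law and identical subset PLs. With the same random numbers, they give the same $\bar\beta$ and the same $\widetilde\beta_{\rm str}$. Denote the second dataset by primes. By (4.12),
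$$\widetilde\beta_{\rm full}'-\widetilde\beta_{\rm full}=n_0^{-1}\sum_k(\zeta_{\Omega_k}-\zeta'_{\Omega_k})+o_p(\sigma).$$
Since $M_i(\tau)=\Delta_i-X_i$,
$$\zeta_\Omega-\zeta_\Omega'=\mathbb A^{-1}\sum_{i\in\Omega}(Z_i-\mu)(X_i-X_i').$$

Given $d\ge1$ events in a subset, their ordered times are $F^{-1}(\upsilon_{(r)})$. Here $F(t)=(1-e^{-t})/(1-e^{-1})$, and the $\upsilon_{(r)}$ are the order statistics of $d$ uniform variables. The derivative of $F$ is at most 2, so
$$E\Big\{\sum_{i\in\Omega}(X_i-X_i')^2\Bigm|d\Big\}\ge\frac12\sum_{r=1}^d\operatorname{var}\upsilon_{(r)}=\frac d{12(d+1)}\ge\frac1{24}.$$
Independence of the covariates now gives $E\|\zeta_\Omega-\zeta'_\Omega\|^2\ge cp$. Lemma 1 gives $E\|\zeta_\Omega-\zeta'_\Omega\|^4\le Cp^2$.

The norm of the sum of these $K$ independent centered differences thus has second moment at least $cKp$ and fourth moment at most $CK^2p^2$. By the Paley–Zygmund inequality, $\|\widetilde\beta'_{\rm full}-\widetilde\beta_{\rm full}\|\ge2c\sigma$ with probability at least $2c+o(1)$. On that event, one of the two estimators is at distance at least $c\sigma$ from $\bar\beta$. The two distances have the same law, which proves the bound. The necessity of $Kp=o(n_0)$ follows by taking subsequences, as in Theorem 1(c).

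*(b)* Let $\mathbf e_1$ be the first coordinate vector. Under (2.2),
$$\kappa=E\{\mathbf e_1^\top(Z_1-\mu)\,(Z_1-\mu)^{\otimes2}\}=\operatorname{diag}(2/27,2/9,\dots,2/9).$$
Given the outcomes, a risk set of size $r$ contains $r$ independent covariate vectors. We claim that its empirical third cumulant matrix $\widehat\kappa$ satisfies
$$E\|\widehat\kappa-\kappa\|\le C(\sqrt{p/r}+p/r).\tag{4.15}$$
Let $\bar z$ and $\widehat\Sigma$ be the averages of $Z_j-\mu$ and $(Z_j-\mu)^{\otimes2}$. The first coordinate is bounded by one. Bernstein's inequality and a net therefore give the bound in (4.15) for $\widehat\Sigma-\Sigma$, and for the version of $\widehat\kappa$ centered at $\mu$. Centering at the sample mean changes that version by at most
$$|\bar z_1|\|\widehat\Sigma\|+2\|\widehat\Sigma\|^{1/2}\|\bar z\|+2\|\bar z\|^2.$$
Since $|\bar z_1|\le1$ and $E\|\bar z\|^2\le Cp/r$, (4.15) follows.

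Sum (4.15) over the events, whose risk-set sizes within a subset are distinct. This gives
$$E\Big\|T(\beta_0)[\mathbf e_1,\cdot,\cdot]-n_0^{-1}\sum_i\Delta_i\kappa\Big\|\le C\{\sqrt{p/n}+p\log(en)/n\}\to0.$$
Now use (4.5) with $q=4$, together with $\|\mathbf e_1\|_Z\le1$. With high probability, $T(\beta)[\mathbf e_1,v,v]\ge c\|v\|^2$ for all $v$, whenever $\|\beta-\beta_0\|_Z$ is below a small constant. By Lemma 5 and (4.14), this covers every point in (4.13). The first coordinate of (4.13) then gives $\|\delta_{t+1}\|\ge c\|\delta_t\|^2$.

By Lemma 5,
$$\delta_0=\mathbb A_n^{-1}\{\widehat U_{\Omega_1}(\beta_0)-\widehat U_{\rm DAC}(\beta_0)\}+o_p(\sqrt{p/n}).$$
The norm of the vector in braces has second moment $(1-K^{-1})\operatorname{tr}(\mathbb A_n)/n\ge cp/n$. By (4.1), its fourth moment is at most $C(p/n)^2$. The Paley–Zygmund inequality shows that $\|\delta_{\mathcal I}\|\ge c(p/n)^{2^{\mathcal I-1}}$ with probability bounded away from zero.

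Since $p=o(n)$, Theorem 1 gives $\|\widetilde\beta_{\rm str}-\widetilde\beta_{\rm full}\|=o_p(n_0^{-1/2})$. Equivalence thus forces $n_0^{1/2}(p/n)^{2^{\mathcal I-1}}\to0$, which is (2.1). The converse is Theorem 2(b). ∎

### 4.8 Proof of Theorem 4

Write $\widetilde\beta=\widetilde\beta_{\rm DAC}$, $\widehat H=\widehat{\mathbb A}_{\rm DAC}(\widetilde\beta)$ and $U=\widehat U_{\rm DAC}(\beta_0)$. Let $\mathrm{rem}$ denote any vector of norm $O_p(p\sqrt L/n_0)+o_p(n_0^{-1/2})$.

Section 4.6 gives $\|\widetilde\beta-\widetilde\beta_{\rm str}\|=o_p(n_0^{-1/2})$, and hence $\|\widetilde\beta-\beta_0\|_Z=O_p(\epsilon)$. By Lemma 5 and (4.7),
$$\widehat H=\mathbb A_n+O_p(\epsilon),\qquad\widetilde\beta-\beta_0=\mathbb A_n^{-1}U+\mathrm{rem},\qquad\widehat H(\widetilde\beta-\beta_0)=U+\mathrm{rem}.$$

For a deterministic $v$ of bounded norm, the martingale $n_0v^\top U$ has jumps at most $C\sqrt p$. On $\mathcal E$, its predictable variation is at most $Cn_0$. By (4.2), the maximum of $|v^\top U|$ over any $O(p)$ such vectors is $O_p(\rho)$. In particular, $\max_l|\widetilde\beta_l-\beta_{0l}|=O_p(\rho)$. Condition (2.3) implies $\beta_{\min}/\rho\to\infty$.

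For $l\in\mathcal A$, put $z_l=\lambda\operatorname{sign}(\beta_{0l})/|\widetilde\beta_l|^\gamma$. By (2.3), $\|z\|=o_p(n_0^{-1/2})$. Let $\beta_*$ be supported on $\mathcal A$ and solve $\{\widehat H(\widetilde\beta-\beta_*)\}^{\mathcal A}=z$. Then
$$\beta_*^{\mathcal A}-\beta_0^{\mathcal A}=(\mathbb A_n^{\mathcal A})^{-1}U^{\mathcal A}+\mathrm{rem}.\tag{4.16}$$
Up to $\mathrm{rem}$, both $\beta_*-\beta_0$ and $\widehat H(\widetilde\beta-\beta_*)$ are products of $U$ with deterministic matrices of bounded norm. Their coordinates are therefore uniformly $O_p(\rho)$.

It follows that, with high probability, $\beta_*$ has the signs of $\beta_0$. By the second condition in (2.3), also
$$|\{\widehat H(\widetilde\beta-\beta_*)\}_l|<\lambda/|\widetilde\beta_l|^\gamma\qquad\text{for all }l\notin\mathcal A.$$
These are the optimality conditions of the strictly convex problem in step (iii). Hence $\widehat\beta_{\rm DAC}=\beta_*$ and $\widehat{\mathcal A}=\mathcal A$ with high probability.

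The model containing only the active covariates satisfies (C1)–(C4), and its information matrices are $\mathbb A^{\mathcal A}$ and $\mathbb A_n^{\mathcal A}$. With high probability, $\widehat\beta_{\rm refit}$ is its stratified estimator. Theorem 1(c) therefore gives (a) for the refit.

If $s^2\log n_0=o(n_0)$, Lemma 5 gives
$$\widehat\beta_{\rm refit}^{\mathcal A}-\beta_0^{\mathcal A}=(\mathbb A_n^{\mathcal A})^{-1}U^{\mathcal A}+o_p(n_0^{-1/2}).\tag{4.17}$$
By Lemma 1, a unit contrast of the leading term differs from the same contrast of $n_0^{-1}(\mathbb A^{\mathcal A})^{-1}\psi_{\Omega_{\rm full}}^{\mathcal A}$ by $O_p(\sqrt K/n_0)$. This is $o_p(n_0^{-1/2})$ when $K=o(n_0)$. The latter contrast is an average of independent terms with bounded fourth moments, so Lyapunov's theorem gives (b). The variance may be estimated as stated because $\|\widehat H-\mathbb A\|=O_p(\epsilon+n^{-1})$.

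Finally, if $p^2\log n_0=o(n_0)$, then (4.16) and (4.17) give $\|\widehat\beta_{\rm DAC}-\widehat\beta_{\rm refit}\|=o_p(n_0^{-1/2})$. Both conclusions therefore hold for $\widehat\beta_{\rm DAC}$. ∎
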